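# The Square-Root Cost of Stale Nodes in Subsampled MCMC for Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A subsampled Metropolis-Hastings (MH) transition visits a few local sections of a program's trace and leaves the others stale. With $D$ global variables, repairing one stale section later can take order $D$ evaluations. This paper determines, up to logarithmic factors, how much of that cost is unavoidable in the worst case. We consider $N\ge C\log D$ observations, each scored by a logarithmic-depth tree of lookup tables, with per-observation log-likelihood ratios bounded by one. We require that, with probability $2/3$, every decision in a sweep whose margin exceeds a small constant be correct. The optimal cost is then $\tilde\Theta(\min\{N,\sqrt D\})$ lookups per transition, although $O(\log D)$ up-to-date sections suffice for each decision. The lower bound is unconditional and uses one sweep of bit flips under a uniform prior. It allows look-ahead, rewinding and any preassigned polynomial amount of preprocessing. For $N\ge D$ it applies to every algorithm that merely reaches a likelihood level attained by the sweep. The upper bound follows from known results on adaptive data analysis.

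## 1 Introduction

Probabilistic programming systems have two general ways to make an MH transition cheap. One is to cache the execution trace and recompute only what a proposal changes (Ritchie et al., 2016; Zaiser et al., 2026). The other is to estimate the acceptance ratio from a subsample (Korattikara et al., 2014; Bardenet et al., 2014). Chen, Mansinghka and Ghahramani (2014) combined them. Their transition regenerates a random subset of the $N$ local sections attached to a global variable. The sections it skips become stale and are repaired when next needed.

The two techniques interfere when there are many global variables. Caching relies on the rest of the trace being current, and subsampling saves time by not keeping it current. If every observation depends on $D$ variables, a newly drawn section may have order $D$ stale ancestors. Reusing one minibatch avoids the repairs, but the state of the chain then depends on that minibatch and can bias its later estimates.

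Existing lower bounds for subsampled MCMC count likelihood terms or data points (Zhang et al., 2020; Johndrow et al., 2020), so they do not capture this cost. The closest results concern adaptive data analysis (Dwork et al., 2015a). There, $\tilde\Theta(\sqrt T)$ samples are necessary and sufficient for $T$ adaptive queries at constant accuracy (Hardt and Ullman, 2014; Steinke and Ullman, 2015; Blanc, 2023). Beimel et al. (2022) turned this into a $\sqrt T$ overhead for dynamic algorithms, with a matching lower bound in the random oracle model.

Those lower bounds use an interactive adversary that has hidden state and cannot be rewound. An inference engine faces no such opponent. It holds the whole program and can try out any decision before committing to it. Livni (2022) replaced the adversary by gradient descent, but restricted the algorithm to information at the visited points and assumed post hoc generalization.

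The main contribution of this paper is a lower bound of $\tilde\Omega(\min\{N,\sqrt D\})$ lookups per transition with no adversary and no restriction on which entries are read. The input is a polynomial-size Bayesian network given by its tables. In particular, for $N\le\sqrt D$, subsampling improves on exact cached MH by at most logarithmic factors in the worst case. We also observe that subsampling from a maintained pool attains the bound, which reduces the factor $D$ of lazy repair to $\tilde O(\sqrt D)$.

## 2 Background on Subsampled Transitions

**Definition 1.** A *coupled program* has global variables $\theta_1,\dots,\theta_D$, a hyperparameter $\theta_0$ that is held fixed, and $N$ observations. The log-likelihood $\ell_i(\theta)$ of observation $i$ is computed by its own binary tree of deterministic nodes. The tree has the variables as leaves and has depth $d=O(\log D)$. Each node is specified by a table from input values to output values. A *lookup* reads one entry of one table.

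The scaffold of each variable has the form required by Chen et al. (2014). It consists of $N$ disjoint local sections, namely the paths from that variable to the $N$ roots. The sections have size $O(\log D)$, and no smaller order is possible with bounded fan-in.

For a single-site proposal $\theta\to\theta'$, write
$$l_i=\ell_i(\theta')-\ell_i(\theta),\qquad \mu=\frac1N\sum_{i=1}^N l_i .$$
Exact MH accepts when $\mu>\mu_0$. The threshold $\mu_0$ depends on the prior, the proposal and a uniform random number $u$, and we do not charge for computing it. For a uniform prior and a symmetric proposal, $\mu_0=(\log u)/N$.

**Definition 2.** A sequence of transitions is *$\gamma$-accurate* if every decision with $|\mu-\mu_0|>\gamma$ agrees with the exact decision at the current state. For binary variables, a *sweep* proposes to flip $\theta_1,\dots,\theta_D$ in turn.

**Definition 3.** An *inference algorithm* may first make preprocessing lookups. It then receives the initial state, including $\theta_0$, and its fully evaluated trace for free. It makes further lookups and outputs a state with the same $\theta_0$. It may be randomized and may look up any entries in any order. All other computation and memory are free.

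### 2.1 Computational Complexity of Eager and Lazy Updates

Exact MH updates every section and costs $O(Nd)$ lookups per transition. If $|l_i|\le1$, Hoeffding's inequality shows that fresh minibatches of size $m=O(\gamma^{-2}\log D)$ give a $\gamma$-accurate sweep with high probability. Evaluating these sections takes $O(md)$ lookups per transition once their other inputs are current.

When $N\gg mD$, however, most sampled observations have not been visited earlier in the sweep. Their trees must be repaired for every move accepted so far. If a constant fraction of moves is accepted, lazy repair costs order $mD$ per transition.

## 3 The Optimal Cost of Updating Stale Nodes

### 3.1 A Lower Bound for All Inference Algorithms

**Theorem 1.** *Fix $\alpha\ge2$ and let $\gamma=10^{-4}$. There are $c,C>0$ such that the following holds for all sufficiently large $D$ and all $N\ge C\log D$. There is a distribution over coupled programs and initial states in which $\theta_1,\dots,\theta_D$ are binary with a uniform prior, every table has size $D^{O(\alpha)}$, and $|l_i|\le1$ throughout the first sweep, whatever decisions are taken. Consider any inference algorithm that makes at most $D^\alpha$ preprocessing lookups and at most*
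$$\frac{cD}{\log D}\,\min\Big\{N,\sqrt{D/\log D}\Big\} \tag{1}$$
*further lookups.*

*(a) Its output is the end state of a $\gamma$-accurate sweep with probability at most $0.1$.*

*(b) If $N\ge D$, there is a level $\Lambda$, depending only on $\alpha,D,N$, with two properties. With probability at least $0.99$, every $\gamma$-accurate sweep ends with $\frac1N\sum_i\ell_i\ge\Lambda$. The algorithm outputs a state with $\frac1N\sum_i\ell_i\ge\Lambda$ with probability at most $0.1$.*

Probabilities are over the instance, the uniform variables $u$ and the algorithm's coins. Part (b) does not require the algorithm to imitate the chain, so it also covers other samplers and optimizers. The proof is in Appendix A.

### 3.2 The Hard Program

The program has three mechanisms.

1. A long series of forced moves makes every observation expensive to bring up to date.
2. An observation stops giving information once the decisions correlate too strongly with its noise. This is the accusation step of Hardt and Ullman (2014) and Steinke and Ullman (2015), here carried out by the likelihood itself.
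3. An algorithm could probe that test on hypothetical states to learn population means. The test is therefore noisy and takes effect only after a delay. The delay is enforced by a hash chain, as in proofs of sequential work (Mahmoody et al., 2013).

**Parameters.** Let $\beta=\lceil3\alpha\log_2D\rceil$. Let $\mathcal T=\{01,10\}^\beta\times\{1\}$, a set of $2^\beta$ strings of length $2\beta+1$ and weight $\beta+1$. Take the largest powers of two $K$ and $n$ satisfying
$$K(2\beta+2)\le D,\qquad n\le\min\{N,\sqrt{K/2}\}.$$
Put $g=K/(2n^2)$ and $B=gn=K/(2n)$.

**Variables.** There are $K$ *layers*. Layer $k$ holds a *token* $\tau_k\in\{0,1\}^{2\beta+1}$, with $\tau_1=\theta_0$. The layers $K/2+tg$, for $t=1,\dots,n^2$, are *live* and also hold a decision bit $b_k$. In other layers $b_k=0$ by convention. The last $K/2$ layers form $n$ *stages* of $B$ layers, with $n$ decisions in each stage.

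The sweep goes layer by layer, taking token bits before the decision bit. Leftover variables are attached through constant tables and have no effect. Initially $\theta_0$ is uniform on $\mathcal T$ and all other variables are zero.

**Random data.** A *site* is a pair $(k,\tau)$ of a layer and a token. Independently for each site, draw:

- successors $H(k,\tau,0)$ and $H(k,\tau,1)$, uniform on $\mathcal T$;
- a mean $p$, uniform on $[-1,1]$, and signs $x_1,\dots,x_N\in\{\pm1\}$ that are independent with mean $p$;
- a noise value $\xi$ with density $h(\xi)=n^{-1}\cos^2(\pi\xi/2n)$ on $[-n,n]$.

**Likelihood.** Given a state, put $\tau^*_{k+1}=H(k,\tau_k,b_k)$ and
$$r(\theta)=\sum_{k=2}^K\langle\tau_k,\,2\tau_k^*-\mathbf 1\rangle\ \le\ r^*:=(K-1)(\beta+1).$$
The *run* consists of layers $1,\dots,M$, where $M$ is maximal subject to $\tau_k=\tau_k^*$ for $2\le k\le M$. Let $a$ be the string of decisions in the live layers of the run. Let $p_t$ and $x_{it}$ be the data at the site of the $t$-th live layer. For a prefix $v$ of $a$, define
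$$S(v)=\sum_{t\le|v|}a_tp_t,\qquad X_i(v)=\sum_{t\le|v|}a_tx_{it}.$$

If $M<K/2$, set $\phi_i=0$. Otherwise write $M-K/2=(J+\lambda)B$ with $J$ an integer and $0\le\lambda<1$. Thus $J=\lfloor|a|/n\rfloor$ stages are complete.

For $1\le j\le J$, let $v_j$ be the prefix of $a$ of length $(j-1)n$. Let $\xi_j$ be the noise at the *first* site of stage $j$, and put
$$y_j=S(v_j)+\xi_j .$$
When computing $y_j$, the tables round each $p_t$ and $\xi_j$ down to a multiple of $D^{-3}$. Observation $i$ *passes test $j$* if $|X_i(v_j)-\lfloor y_j\rfloor|\le16n$. Define
$$f_i^j=\begin{cases}X_i(a)&\text{if } j\le0 \text{ or } i\text{ passes tests }1,\dots,j,\\ \lfloor y_j\rfloor&\text{otherwise,}\end{cases}\qquad \phi_i=(1-\lambda)f_i^{J-1}+\lambda f_i^{J}.$$
Finally, set
$$\ell_i(\theta)=\frac{100\,r(\theta)+\phi_i(\theta)}{150}. \tag{2}$$
Subtracting a constant, which we omit, makes this the log-probability of a Bernoulli observation. Appendix A.1 gives the tables that compute it.

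### 3.3 A Matching Transition with Pooled Sections

To attain the bound, keep about $\sqrt D$ observations current and subsample only from them. The analysis is an application of a theorem of Blanc (2023). Periodic replacement of a pool of square-root size is the scheme of Beimel et al. (2022).

> **Algorithm 1: Pooled MH (one block of $D$ transitions)**
>
> 1. Draw a pool of $P$ observations uniformly with replacement, and re-evaluate their trees.
> 2. For each of the next $D$ proposals:
>    - Compute $\mu_0$, and compute $l_i$ for each member of the pool.
>    - Draw $m$ members with replacement. Each casts a Bernoulli$((1+l_i)/2)$ vote.
>    - Let $\bar v$ be the mean vote. Accept if $2\bar v-1>\mu_0$, and in that case store the pool's new section values.

**Theorem 2.** *Let $0<\gamma<1$ and $0<\delta\le1/2$. Consider $D$ single-site proposals in a coupled program, each with $|l_i|\le1$ for all $i$. The proposals may depend on earlier decisions. For suitable*
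$$P=O\big(\gamma^{-2}\sqrt{D\log(D/\delta)\log(1/\delta)}\big),\qquad m=O\big(\gamma^{-2}\log(D/\delta)\big),$$
*Algorithm 1 is $\gamma$-accurate with probability at least $1-\delta$. It uses $O(Pd)$ lookups per transition, amortized over the block, even if the whole trace is initially stale.*

**Corollary 1.** *Fix $0<\gamma\le10^{-4}$ and $\alpha\ge2$, and let $N\ge C\log D$. Consider coupled programs with binary variables and $|l_i|\le1$ throughout the sweep, and allow $D^\alpha$ preprocessing lookups. The optimal worst-case expected cost of a sweep that is $\gamma$-accurate with probability $2/3$ is $\tilde\Theta(\min\{N,\sqrt D\})$ lookups per transition. The notation hides powers of $\log D$.*

**Remark.** The difficulty comes from near-ties. If every step of the exact sweep has margin above $\gamma$, one fixed minibatch of size $O(\gamma^{-2}\log D)$ reproduces that sweep, by a union bound along its trajectory. Near-ties may be decided either way, but the way they are decided carries information about the minibatch into the state.

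## 4 Discussion

Counting sampled sections can understate the cost of a subsampled transition by a polynomial factor. For coupled programs with many observations, that factor is about $D$ under lazy repair and about $\sqrt D$ under the best possible policy. It does not grow with $N$, so sublinearity in $N$ for a fixed number of variables is unaffected.

The lower bound has limits. It concerns an artificial program during burn-in, and it asks for accuracy at every step of a sweep. Its tables are larger than the preprocessing budget. It charges for individual lookups and does not address algorithms that receive an observation's entire likelihood function at once. Structured likelihoods such as logistic regression may admit cheaper repairs, and we leave that question open. We have also not optimized the logarithms or the dependence on $\gamma$.

## A Proof of Theorem 1

Throughout, $o(1)$ refers to $D\to\infty$, uniformly in $N\ge C\log D$. In this limit $n\to\infty$.

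### A.1 The Tables and Their Increments

For each observation, a balanced tree concatenates the bits of each layer and passes them to a *layer table*. A perfect binary tree then combines the $K$ layer tables. Each stage is a subtree, because $B$ is a power of two.

For a subtree covering an interval of layers, define its run starting from the interval's first token. Its *summary* records:

- its first token and the successor of its last layer;
- the terms of $r$ internal to the interval;
- the length of its run, and the sums $X_i$ and rounded $S$ over that run;
- the values of $y_j$ and $y_j-X_i(v_j)$ for the last two complete stages of the run, with sums taken from the start of the interval;
- the minimum and maximum of $y_j-X_i(v_j)$ over the earlier complete stages.

A parent's summary is determined by those of its children. If the left run fills its interval and leads to the right child's first token, shift the right child's values by the left sums and join the runs. Otherwise keep the left run. In both cases add the boundary term of $r$.

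Test $j$ is equivalent to $-16n\le y_j-X_i(v_j)<16n+1$, so the root summary determines (2). Every summary has $O(\alpha\log D)$ bits.

We hide summaries behind random labels, in the manner of Shoup (1997). Each layer table and each non-root node above them has its own uniformly random permutation $\pi$ and its own random function $F$ with $\beta$-bit values. On input $z$ it returns
$$\pi\big(\text{summary},\,F(z),\,0^\beta\big).$$
The parent's table inverts its children's permutations. It returns $\bot$ if an input is $\bot$ or a decoded string does not end in $0^\beta$. Otherwise it combines the summaries, and the root returns $\ell_i$. The value $\bot$ never occurs in an execution. The algorithm has access only to the resulting tables, each of size $D^{O(\alpha)}$.

**Lemma 1.** *In every state, $|\phi_i-S(a)|\le25n$. During the first sweep, $|l_i|\le1$ regardless of earlier decisions. Moreover:*

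1. *For a token bit, all $l_i\ge1/3$ if the corresponding bit of $\tau_k^*$ is $1$, and all $l_i\le-1/3$ otherwise.*
2. *For the $t$-th decision bit, if its layer is in the run, then $150\,l_i=w_ix_{it}$ with $w_i\in[0,1]$. If $i$ passes all tests so far, $w_i=1$.*

*Proof.* For $M<K/2$, both $\phi_i$ and $S(a)$ vanish. Otherwise take $j\in\{J-1,J\}$. If $j\le0$, then $|a|<2n$ and $|f_i^j-S(a)|\le4n$.

If $j\ge1$, then $|a|-|v_j|\le3n$ and $|\lfloor y_j\rfloor-S(v_j)|\le n+2$. Hence $|f_i^j-S(a)|$ is at most $4n+2$ if one of tests $1,\dots,j$ fails. It is at most $16n+(n+2)+6n$ otherwise. In all cases
$$|f_i^j-S(a)|\le25n, \tag{3}$$
which gives the first claim.

When a bit of layer $k$ is proposed, all later tokens are zero. They contribute nothing to $r$ and are not in the run.

A token flip therefore changes $r$ by $\pm1$, with the stated sign. It can lengthen the run by one layer, which leaves $a$ unchanged or appends a zero. By (3), this changes $\phi_i$ by at most $|f_i^J-f_i^{J-1}|/B\le50n/B\le50$. Thus $150\,l_i$ has the stated sign and magnitude between $50$ and $150$.

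A decision flip changes neither $r$, nor $M$, nor any $y_j$ or test with $j\le J$. If its layer is in the run, it adds $x_{it}$ to $X_i(a)$. Otherwise it has no effect. ∎

### A.2 A Fingerprinting Bound with Rewinding

We first analyze a game on the binary tree of depth $n^2$. Each string $v$ carries independent data $p_v$, $(x_{iv})_{i\le N}$ and $\xi_v$, distributed as at a site. Define
$$S(a)=\sum_ta_tp_{a_{<t}},\qquad X_i(a)=\sum_ta_tx_{i,a_{<t}},\qquad y_v=S(v)+\xi_v .$$
The prefixes $v_j$ and the tests are as in Section 3.2, with $y_j=y_{v_j}$ and without rounding $p$ or $\xi$.

A player makes finitely many adaptive *requests* $(i,a)$, for arbitrary strings $a$. A request is answered in two steps.

1. The values $y_{v_j}$ for $j\le J=\lfloor|a|/n\rfloor$ are revealed.
2. The signs $x_{i,a_{<t}}$ are revealed for $t=1,\dots,|a|$. This stops before step $t$ if $i$ has failed a test $j\le\lfloor t/n\rfloor-1$.

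The stopping rule uses only revealed values. The answer determines $f_i^{J-1}$ and $f_i^J$: either all the signs are revealed, or a test $j\le J-1$ has failed. At the end, the player outputs a string $a$.

**Lemma 2.** *Suppose the player always sees signs from at most $\rho$ observations and sees at most $R$ values $y_v$. Then*
$$2\,\mathbb E\,S(a)\le23\,n\rho+\pi n\sqrt R. \tag{4}$$
*If also $\rho<N$, then for an absolute constant $C_0$,*
$$\Pr\big[S(a)\ge0.05\,n^2\big]\le C_0\Big(\frac\rho n+\frac{\sqrt R}n+\frac1{\sqrt n}\Big). \tag{5}$$

The integration by parts below is the fingerprinting identity of Steinke and Ullman (2015) and Dwork et al. (2015b). The second term of (4) controls what the player gains by exploring other branches and probing their tests.

*Proof.* Fix the player's coins. The next variable to be revealed is always determined by the earlier answers. Given $p=(p_v)$, the transcript therefore has density
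$$L=\prod_{(i,v)\text{ revealed}}\frac{1+p_vx_{iv}}2\ \prod_{w\text{ revealed}}h\big(y_w-S(w)\big).$$
Extended by zero, $h$ is continuously differentiable. Hence so is $L$ as a function of $p$, and for $p$ in the interior its derivatives vanish wherever $L=0$.

Let $\zeta_w=-h'(\xi_w)/h(\xi_w)$. Direct integration gives $\mathbb E\zeta_w=0$ and $\mathbb E\zeta_w^2=\pi^2/n^2$. Let $Z_v$ be the sum of $\zeta_w$ over revealed $w$ that have $v1$ as a prefix. Since $(1-p^2)x/(1+px)=x-p$ for $x=\pm1$,
$$(1-p_v^2)\,\partial_{p_v}\log L=\sum_{i:\,(i,v)\text{ revealed}}(x_{iv}-p_v)+(1-p_v^2)Z_v .$$

Let $G_v$ indicate that $v1$ is a prefix of the output. It is a function of the transcript, and $\sum_vG_vp_v=S(a)$. For each fixed transcript,
$$\int_{-1}^1(1-p_v^2)\,\partial_{p_v}L\,dp_v=\int_{-1}^12p_vL\,dp_v .$$
Multiply by $G_v$, integrate over transcripts and the other means, and sum over $v$. All terms are integrable because the $\zeta_w$ have finite variance. We obtain
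$$2\,\mathbb E\,S(a)=\mathbb E\sum_i\ \sum_{v:\,(i,v)\text{ revealed}}G_v(x_{iv}-p_v)+\mathbb E\sum_vG_v(1-p_v^2)Z_v. \tag{6}$$

*The first term.* Along the output string, the revealed signs of observation $i$ form an initial segment, say of length $t$. The inner sum equals $X_i(a_{\le t})-S(a_{\le t})$. It is zero for unseen observations and at most $4n$ if $t<2n$.

Otherwise put $j=\lfloor t/n\rfloor-1\ge1$. The request that revealed $x_{i,a_{<t}}$ shares the prefix $v_j$ with $a$, so $i$ passes test $j$. Thus $X_i(v_j)-S(v_j)\le17n$. Fewer than $3n$ further terms remain, each at most $2$. The first term of (6) is therefore at most $23n\rho$.

*The second term.* Given $p$, each newly revealed $\zeta_w$ is independent of the past. Hence $Z_v$ is a sum of martingale differences, and
$$\mathbb EZ_v^2=\frac{\pi^2}{n^2}\,\mathbb E\,\#\{w\text{ revealed}: v1\text{ is a prefix of }w\}.$$
Each $w$ is counted for at most $n^2$ strings $v$, so $\sum_v\mathbb EZ_v^2\le\pi^2R$. Also $\sum_vG_v\le n^2$. By Cauchy-Schwarz, the second term is at most $\pi n\sqrt R$. This proves (4).

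*The tail bound.* We may assume $n$ is large. For an unseen observation $i$, the signs along the output are still independent with means $p_v$. Conditionally on the transcript, $p$ and $\xi$, Kolmogorov's inequality gives
$$\Pr\Big[\max_t|X_i(a_{\le t})-S(a_{\le t})|>13n\Big]\le\frac1{169}. \tag{7}$$
Call $i$ *typical* for $a$ if this maximum is at most $13n$. A typical observation passes every test, with or without rounding.

Modify the player so that it finally requests $(i,a)$ for one unseen $i$. It keeps $a$ if all signs are revealed and $X_i(a)\ge0.025n^2$. Otherwise it outputs the empty string. Call the new output $a'$.

If $S(a)\ge0.05n^2$, the string is kept with probability at least $0.9$, by (7). If $S(a)<0$, it is kept with probability at most $1600/n^2$, by Chebyshev's inequality. Since $S\ge-n^2$,
$$\mathbb E\,S(a')\ge0.045\,n^2\Pr[S(a)\ge0.05n^2]-1600 .$$
The modified player has budgets $\rho+1$ and $R+n$. Applying (4) to it gives (5). ∎

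### A.3 From Lookups to Requests

By adding $K$ lookups, we may assume that the algorithm evaluates one observation's layer tables at its output state. Let $Q\le D^2$ bound its lookups after preprocessing, including these.

**Lemma 3.** *There is a player with $\rho\le4Q/K$ and $R\le Q/B$ that can be coupled to the algorithm as follows. With probability $1-o(1)$, the player outputs the decision string of the algorithm's output state, and the means and signs along that state's run equal those along the string in the game.*

*Proof.* Sample the permutations, the functions $F$ and the site data when they are first needed. Treat the initial trace as one free lookup at each node. A lookup of a layer table at $(k,\tau,b)$ *mentions* the site $(k,\tau)$, *exposes* the edge to $(k+1,H(k,\tau,b))$, and mentions that site too.

Consider three bad events:

1. Two different inputs looked up at one node have the same value of $F$.
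2. A label is supplied to a parent before the child has returned it, and it decodes to a string ending in $0^\beta$.
3. The endpoint of a newly exposed edge, or the site $(1,\theta_0)$ when it is drawn, has been mentioned before.

There are $O(D^\alpha)$ paid lookups. The initial trace adds one input per node and exposes at most $K$ distinct edges. Each possible collision or guess succeeds with probability $O(2^{-\beta})$. The bad events thus have total probability $O(D^{2\alpha}2^{-\beta})=o(1)$, independently of $N$.

*Simulating labels.* Call an input *admissible* if it belongs to a layer table or consists of labels already returned by the children. Until a bad event occurs, each new admissible input at a labelled node receives a uniformly random label not previously used there. Inadmissible inputs receive $\bot$. The player can generate these answers without knowing any summary.

An admissible root input traces back to a unique state. All layers of that state have been looked up in the same observation's tree.

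*Simulating roots.* The player samples $H$ and $\theta_0$ itself, and stops with the empty output if event 3 occurs. Call a site *reached* if exposed edges lead to it from $(1,\theta_0)$. Outside event 3, the exposed edges form a forest, and a site is reached either from its first mention or never. In particular, preprocessing mentions no reached site.

Reached sites in one layer correspond to distinct decision prefixes. Assign to them the relevant game data: $p_v$ and $x_{iv}$ at live sites, and $\xi_v$ at the first site of each stage. The player samples the data of all other sites privately. This gives the site data their correct joint law.

For an admissible root lookup, the player knows $r$ and $M$ from the exposed edges. If the state's first token differs from the initial $\theta_0$, its run contains no reached site, and the player computes $\ell_i$ privately. Otherwise the request $(i,a)$ supplies $\phi_i$.

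*Budgets.* A request reveals a sign of observation $i$ only if $M>K/2$. This requires at least $K/2-1\ge K/4$ paid lookups in the layer tables of $i$, all after preprocessing. Hence $\rho\le4Q/K$.

A value $y_{v_j}$ is revealed only after lookups at $B$ reached sites that cross stage $j$, starting at the site corresponding to $v_j$. Different prefixes use disjoint sets of sites, because they belong to different stages or different subtrees. Hence $R\le Q/B$.

*Rounding.* Rounding changes $y_j$ by at most $(n^2+1)D^{-3}\le D^{-2}$. Each newly revealed $y_v$ contains fresh noise, with density at most $1/n$ on an interval of length $2n$. Its integer part is therefore affected with probability $O(D^{-2})$. There are at most $R\le D^2/B$ such values and $B\to\infty$, so the total probability is $o(1)$. ∎

### A.4 Completing the Proof

We have $nK=\Theta_\alpha\big((D/\log D)\min\{N,\sqrt{D/\log D}\}\big)$. Given $c_1>0$, a sufficiently small $c$ in (1) ensures $Q\le c_1nK+K$. Lemma 3 then gives
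$$\rho\le4c_1n+4,\qquad R\le2c_1n^2+2n .$$
Choose $c_1$ small. For large $D$ we have $\rho\le0.01N$, and by (5) the algorithm's output satisfies
$$\Pr\big[S(a)\ge0.05n^2\big]\le0.05. \tag{8}$$
It remains to show that accurate sweeps have larger values of $S$.

*Consistent strings have large $S$.* Given $H$ and $\theta_0$, each $a\in\{0,1\}^{n^2}$ determines a complete run, whose means $p_t$ are independent and uniform. Call $a$ *consistent* if $a_t=1$ whenever $p_t>0.1$ and $a_t=0$ whenever $p_t<-0.1$. Then
$$\mathbb E\sum_a\mathbf 1[a\text{ consistent}]\,e^{-2S(a)}=\Big(0.55+\frac{e^{0.2}-e^{-2}}4\Big)^{n^2}\le e^{-0.19n^2}.$$
By Markov's inequality, except with probability $e^{-0.03n^2}$,
$$\text{every consistent string has } S(a)\ge0.08n^2. \tag{9}$$

*Accurate sweeps give consistent strings.* For large $C$, all $D$ thresholds satisfy $|\mu_0|\le\gamma$, except with probability $De^{-\gamma N}=o(1)$. By Lemma 1, an accurate sweep then writes every token correctly. It ends with $M=K$ and $r=r^*$.

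Call a string $a$ *representative* if there is a set $U$ of at least $0.99N$ observations such that:

- at most $0.01N$ members of $U$ are not typical for $a$;
- $\big|\sum_{i\in U}(x_{it}-p_t)\big|\le0.01N$ for every $t$.

Along a sweep with a representative string, Lemma 1 gives $|150\mu-p_t|\le0.02+0.01+0.01$ at the $t$-th decision. If $|p_t|>0.1$, then $\mu$ has the sign of $p_t$ and $|\mu|>0.06/150=4\gamma$. An accurate sweep with a representative string is therefore consistent.

*Part (a).* In the game, let $U$ be the set of unseen observations. Given the transcript, $p$ and $\xi$, their signs are independent with their original laws. By (7) and Hoeffding's inequality, the output is representative except with probability $O(n^2e^{-c_2N})$, for an absolute constant $c_2>0$. This is $o(1)$ for large $C$, and Lemma 3 transfers the statement to the algorithm's output.

By (9), outside an event of probability $o(1)$, an output that ends an accurate sweep has $S(a)\ge0.08n^2$. By (8), the algorithm produces such an output with probability at most $0.05+o(1)<0.1$.

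*Part (b).* If $N\ge D$, then $n^2=o(N)$. Take $U=\{1,\dots,N\}$ and apply the same Hoeffding bounds to all $2^{n^2}$ strings. With probability $1-o(1)$, all of them are representative. Set
$$\Lambda=\frac{100\,r^*+0.06\,n^2}{150}.$$
By (9) and Lemma 1, every accurate sweep then ends with $r=r^*$ and $\phi_i\ge0.08n^2-25n$ for all $i$. For large $D$ it reaches $\Lambda$.

Conversely, $r\le r^*$ in every state. Any state that reaches $\Lambda$ thus has $S(a)\ge0.06n^2-25n\ge0.05n^2$. By (8), the algorithm outputs such a state with probability at most $0.05$. ∎

## B Proofs of Theorem 2 and Corollary 1

We use the statistical-query theorem of Blanc (2023, Section 1.2.1), in the following form. Let a pool of $P$ independent samples from a distribution be given. Answer each of $T$ adaptively chosen queries $q$, with values in $[0,1]$, by drawing $m$ pool members with replacement and averaging one Bernoulli$(q)$ vote from each. For suitable
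$$P=O\big(\eta^{-2}\sqrt{T\log(T/\delta)\log(1/\delta)}\big),\qquad m=\Theta\big(\eta^{-2}\log(T/\delta)\big),$$
all answers are within $\eta$ of the population means with probability at least $1-\delta$.

*Proof of Theorem 2.* Take the uniform distribution on observations, with $T=D$, $\eta=\gamma/2$ and $q(i)=(1+l_i)/2$. Each query depends on the pool only through earlier answers. With probability at least $1-\delta$, therefore, $|2\bar v-1-\mu|\le\gamma$ at every step. Every decision with $|\mu-\mu_0|>\gamma$ is then correct. Re-evaluating the pool costs $O(PD)$ lookups per block, and each proposal costs $O(Pd)$. ∎

*Proof of Corollary 1.* For the upper bound, use Algorithm 1 with $\delta=1/3$ if $P<N$, and exact MH otherwise.

For the lower bound, note that a $\gamma$-accurate sweep is also $10^{-4}$-accurate. Suppose the expected number of lookups were at most a quarter of (1) on every instance. Stopping the algorithm when it reaches (1) would leave success probability at least $2/3-1/4>0.1$, by Markov's inequality. This contradicts Theorem 1(a). Dividing by $D$ gives the bound per transition. ∎
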